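# Interactive Commitment Capacity of Binary-Output and Other Uniquely Decomposable Unfair Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unfair noisy channel, a dishonest party chooses the noise law from a known family. Crépeau, Dowsley and Nascimento found the commitment capacity when the family is an interval of binary symmetric channels. Their converse assumes that the public messages are independent of the channel outputs given the inputs, and they asked whether this restriction can be removed. We remove it and drop the symmetry as well. For every unfair channel with finite alphabets and finitely many states, selected anew at each use, we prove a single-letter upper bound for all interactive protocols, in strong converse form. We achieve the bound whenever each honest output distribution is a unique mixture of the extreme distributions available to a cheating sender. This covers all such channels with binary output, and the $q$-ary symmetric ones. In the binary symmetric case the known formula remains valid. In general, feedback matters: we give a binary channel with two states and positive capacity over which not one bit can be securely committed if the receiver's messages ignore the channel output.

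## I. Introduction

**Commitment protocols.** A forecaster who wants credit for a prediction without influencing the event can hand it over in a locked box and supply the key afterwards. A commitment protocol [1] does this by exchanging messages. After its first phase the receiver, Bob, should know nothing about the value chosen by the sender, Alice. In its second phase there should be only one value that Alice can make him accept. We require both properties against computationally unbounded parties, which noiseless communication alone cannot provide.

**Noise-based cryptography.** Wyner [2] and Csiszár and Körner [3] used channel noise for secret transmission. Maurer [4] and Ahlswede and Csiszár [5] added public discussion, and Maurer showed that messages from the receiver can create secrecy where forward transmission gives none. Commitment from a binary symmetric channel is due to Crépeau and Kilian [6], with a more efficient scheme in [7].

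**Unfair noisy channels.** These schemes need the noise law to be known exactly. In the $(\gamma,\delta)$-unfair noisy channel (UNC) of Damgård, Kilian and Salvail [8], honest parties know only that the crossover probability lies in $[\gamma,\delta]$, while a cheater selects it. They showed that commitment is possible exactly when $\delta<2\gamma(1-\gamma)$. Elastic channels [9] give this control to the receiver only, and reverse elastic channels to the sender only.

**Commitment capacity.** Winter, Nascimento and Imai [10] showed that a non-redundant discrete memoryless channel yields $\max_P H(X|Y)$ committed bits per use. Tyagi and Watanabe [11] proved a strong converse for commitment from correlated sources. The work closest to ours is that of Crépeau, Dowsley and Nascimento [12], who obtained for the non-trivial UNC the capacity
$$h(\gamma)-h(\theta),\qquad \theta=\frac{\delta-\gamma}{1-2\gamma}.\tag{1}$$
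Their converse assumes $I(M;Y^n|X^n)=0$, where $M$ is the public transcript and $X^n,Y^n$ are the channel inputs and outputs. They left its removal open. Budkuley, Joshi, Mamindlapally and Yadav then determined the capacity of the binary reverse elastic channel [13]. The same authors studied compound channels [14], other divisions of awareness and control [15], and Gaussian UNCs [16]. Wu, Hayashi and Tomamichel [17] gave achievable rates for noise constrained only by entropy bounds. As far as we know, this literature contains neither an unrestricted converse for the UNC nor a capacity formula for non-symmetric families controlled by both parties.

We consider arbitrary finite families of finite channels, with the state selected at each use, and prove the following.

- A single-letter quantity $R^*$ bounds the rate of every interactive protocol, even at constant errors in an explicit region. If the channel is *uniquely decomposable*, as every binary-output channel is, then $R^*$ is the capacity (Theorem III.3). When this capacity is positive, the error region is the largest possible up to its boundary (Proposition V.4).
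- Formula (1) holds without the restriction of [12] and extends to $q$-ary symmetric channels (Corollary III.4).
- For some non-symmetric binary unfair channel, commitment is possible only if Bob's messages depend on the channel output (Theorem III.5).

The main new step is in the protocol. Bob returns a slightly corrupted copy of his output. Alice can then code as if she had perfect feedback, while the little that Bob withholds is enough to test her opening.

Several other ingredients are borrowed. The two hash challenges and the final one-time pad follow [8], [12]. Cheaters who select a clean channel and add noise themselves appear in [8], and related attacks underlie the converses in [12], [13]. The inner expression in $R^*$ has the form of the one-way secret-key rate of [5]. The strong converse uses the change-of-measure method of Tyagi and Watanabe [18].

Section II collects tools, and Section III states the model and results. Sections IV and V prove the direct part and the converse. Section VI treats the two special cases, and Section VII concludes.

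## II. Preliminaries

### A. Notation

Random variables take finitely many values, logarithms are to base 2, and $h$ is the binary entropy function. We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathsf{SD}(P,Q)=\frac12\|P-Q\|$ for statistical distance, and $D(\cdot\|\cdot)$ for relative entropy.

A channel is a stochastic matrix with one row per input. Thus $PW$ is an output law, $T\Lambda$ is $T$ followed by $\Lambda$, and $P\times W$ is the joint law of input and output. Conditional laws given null events are fixed arbitrarily. The joint type of a tuple of strings is $\mathrm{tp}(\cdot)$. *Exponentially small* means $2^{-\Omega(n)}$, uniformly over all strategies.

### B. Entropies

There are polynomially many types of length $n$. For fixed $z^n$, at most $2^{nH_\pi(V|Z)}$ strings $v^n$ have $\mathrm{tp}(z^n,v^n)=\pi$ [19].

**Lemma II.1.** *If two laws of $(A,Z)$ are within statistical distance $d\le1/2$, their values of $H(A|Z)$ differ by at most $d\log|\mathcal A|+h(d)$.*

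*Proof.* Write the laws as $(1-d')\mu_0+d'\mu_1$ and $(1-d')\mu_0+d'\mu_2$ with $d'\le d$. Conditioning on the mixture label lowers $H(A|Z)$ by an amount in $[0,h(d')]$. So both values exceed $(1-d')H_{\mu_0}(A|Z)$ by an amount in $[0,\,d'\log|\mathcal A|+h(d')]$. ∎

**Lemma II.2** (cf. [3]). *For any $C,Z,A^n,E^n$, with $U_i=(Z,E^{i-1},A_{i+1}^n)$,*
$$H(C|E^nZ)-H(C|A^nZ)=\sum_{i=1}^n\big[I(C;A_i|U_i)-I(C;E_i|U_i)\big].$$

*Proof.* The $i$th term is $H(C|ZE^iA_{i+1}^n)-H(C|ZE^{i-1}A_i^n)$, so the sum telescopes. ∎

### C. Hashing and the Leftover-Hash Lemma

A random function is *$t$-universal* if its values at any $t$ or fewer distinct points are independent and uniform. The next lemma is the generalized leftover-hash lemma of [20], applied to the law conditioned on $\mathcal D$.

**Lemma II.3.** *Let $\mathcal D$ be an event, and let $\mathsf{Ext}$ be 2-universal with $k$ output bits and independent of $(V,Z,\mathcal D)$. Put $p=\sum_z\max_v\Pr[V=v,Z=z,\mathcal D]$. Given $\mathcal D$, replacing $\mathsf{Ext}(V)$ by an independent uniform string changes the law of $(\mathsf{Ext}(V),\mathsf{Ext},Z)$ by at most $\frac12\sqrt{2^kp/\Pr[\mathcal D]}$ in statistical distance.*

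We use the two-challenge argument of [8], [12] in the following form.

**Lemma II.4.** *Fix a set $\mathcal L$ with $|\mathcal L|\le2^{\ell_1}$. An adversary sees an $n$-universal $g_1$ with $\ell_1$ output bits and names a value $z_1$. An independent 2-universal $g_2$ with $\ell_2$ output bits is then drawn. Except with probability $2^{\ell_1}/n!+n^22^{-\ell_2}$, the function $g_2$ is injective on $\mathcal L\cap g_1^{-1}(z_1)$.*

*Proof.* Some $n$ elements of $\mathcal L$ share a value of $g_1$ with probability at most $\binom{|\mathcal L|}{n}2^{-\ell_1(n-1)}\le2^{\ell_1}/n!$. Otherwise fewer than $n^2$ pairs remain, and each collides under $g_2$ with probability $2^{-\ell_2}$. ∎

## III. Problem Statement

### A. Unfair Noisy Channels

**Definition III.1.** A *finite unfair channel* is a finite family of channels $W_s:\mathcal X\to\mathcal Y$ on finite alphabets, with three sets of states satisfying $\emptyset\ne\mathcal S_H\subseteq\mathcal S_A\cap\mathcal S_B$. If both parties are honest, the states form an arbitrary unknown sequence in $\mathcal S_H$. Before each use, a dishonest Alice secretly selects a state in $\mathcal S_A$, or a dishonest Bob selects one in $\mathcal S_B$, depending on everything that party has seen.

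For the $(\gamma,\delta)$-UNC, all three sets consist of the two binary symmetric channels with crossover probabilities $\gamma$ and $\delta$. Intermediate probabilities arise by choosing the state at random.

Let $\mathcal W$ be the convex hull of $\{W_s:s\in\mathcal S_H\}$. Let $\mathcal K$ be the convex hull of the distributions $W_s(\cdot|x)$ with $s\in\mathcal S_A$ and $x\in\mathcal X$. List the vertices of $\mathcal K$ as the rows of a channel $\Lambda:\mathcal A\to\mathcal Y$. A dishonest Alice can produce every row of $\Lambda$, and everything she can produce is a mixture of these rows. In particular, every $W\in\mathcal W$ equals $T\Lambda$ for some channel $T:\mathcal X\to\mathcal A$.

**Definition III.2.** The channel is *uniquely decomposable* if for each $W\in\mathcal W$ there is only one such $T$. We denote it by $T_W$.

This holds whenever $\mathcal K$ is a simplex, and hence always when $|\mathcal Y|=2$. It also holds when $\mathcal S_A$ consists of one non-redundant channel, meaning that no row is a mixture of the others. It places no condition on $\mathcal S_B$.

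Bob too can imitate an honest channel. He draws a state $s$ from a law $\sigma$ and receives $y'$, so that he holds $e=(s,y')\in\mathcal E=\mathcal S_B\times\mathcal Y$. He then draws a pretended output $y$ from a channel $\Delta(\cdot|e)$. The arrays $\beta(e,y)=\sigma(s)\Delta(y|e)$ form a polytope, and the imitated channel
$$W_\beta(y|x)=\sum_{e=(s,y')}W_s(y'|x)\beta(e,y)$$
is linear in $\beta$. The pairs of imitations of a common honest channel therefore form a nonempty polytope
$$\mathcal I=\{(T,\beta):\ T\Lambda=W_\beta\in\mathcal W\}.$$

### B. Commitment Capacity

In an $(n,k)$-protocol Alice holds $c\in\{0,1\}^k$, and the parties have independent private coins.

*Commitment phase.* The parties use the unfair channel $n$ times and exchange finitely many noiseless messages $M$, interleaved in any order determined by the public transcript. Every message and input may depend on its sender's entire view. The protocol is *feedback-free* if Bob's messages depend only on his coins and on earlier noiseless messages. The protocols of [8], [12] are of this kind.

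*Opening phase.* Alice sends a message containing a claimed value. Bob accepts or rejects as a function of this message and his view.

The protocol has *errors* $(\epsilon_s,\epsilon_c,\epsilon_b)\in[0,1]^3$ if the following hold.

- *Soundness.* For every $c$ and every honest state sequence, Bob accepts the honest opening with probability at least $1-\epsilon_s$.
- *Concealment.* For every strategy of Bob and all $c,c'$, his views after the commitment phase are within statistical distance $\epsilon_c$.
- *Binding.* No strategy of Alice produces, with probability above $\epsilon_b$, two openings with different values that Bob would both accept. As in [17], she may choose the values using her view.

A rate $R$ is achievable if there are $(n,\lceil nR\rceil)$-protocols with negligible errors. The *commitment capacity* is the supremum of the achievable rates.

Measuring concealment by mutual information, as in [12], gives the same capacities below. Our protocol has exponentially small $\epsilon_c$, and hence exponentially small leakage by Lemma II.1. Our converse uses only that a uniform value and Bob's view are $\epsilon_c$-close to independent, which Pinsker's inequality supplies when the leakage is small.

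For $(T,\beta)\in\mathcal I$, an input law $P$, and a channel $\Theta:\mathcal X\times\mathcal Y\to\mathcal U\times\mathcal V$ with finite output alphabets, define two joint laws
$$P(x)\,T(a|x)\,\Lambda(y|a)\,\Theta(u,v|x,y),\tag{2}$$
$$P(x)\,W_s(y'|x)\,\beta(e,y)\,\Theta(u,v|x,y).\tag{3}$$
They have the same $(X,Y,U,V)$-marginal. Put
$$\begin{aligned}G(P,\Theta;T,\beta)&=H(V|UEY)-H(V|UAY)\\&=I(V;A|UY)-I(V;E|UY),\end{aligned}$$
$$R^*=\min_{(T,\beta)\in\mathcal I}\ \max_{P,\Theta}\ G(P,\Theta;T,\beta).\tag{4}$$
Taking $V$ constant shows that $R^*\ge0$.

**Theorem III.3.** *Consider a finite unfair channel.*

*(a) If it is uniquely decomposable, every rate $0<R<R^*$ is achievable with exponentially small errors.*

*(b) Whether or not it is uniquely decomposable, if*
$$\epsilon_s+\epsilon_c+\sqrt{\epsilon_b(1-\epsilon_c)}<1,\tag{5}$$
*then every $(n,k)$-protocol with these errors has $k\le nR^*+O(\sqrt n\log n)$. The implied constant depends only on the channel and the errors. If $R^*=0$, no protocol commits one bit with all errors at most $1/100$.*

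*In particular, a uniquely decomposable channel has commitment capacity $R^*$.*

Let $\mathrm{SC}_t$ be the $q$-ary symmetric channel with total error probability $t$, and let $h_q(t)=h(t)+t\log(q-1)$.

**Corollary III.4.** *Let $0<\gamma_A,\gamma_B\le\gamma\le\delta<1-1/q$ and $W_t=\mathrm{SC}_t$. Take $\mathcal S_H=\{\gamma,\delta\}$, $\mathcal S_A=\mathcal S_H\cup\{\gamma_A\}$ and $\mathcal S_B=\mathcal S_H\cup\{\gamma_B\}$. The commitment capacity is*
$$R^*=\max\{0,\ h_q(\gamma_B)-h_q(\theta)\},\qquad\theta=\frac{\delta-\gamma_A}{1-q\gamma_A/(q-1)}.$$
*For $q=2$, $\gamma_A=\gamma_B=\gamma$ and $\delta<2\gamma(1-\gamma)$, this is (1), now for all interactive protocols and with a strong converse under (5).*

We write a binary channel $W$ as the pair $(W(1|0),W(1|1))$.

**Theorem III.5.** *Let $W_1=(0,\frac12)$, $W_2=(\frac15,\frac25)$ and $\mathcal S_H=\mathcal S_A=\mathcal S_B=\{1,2\}$. The commitment capacity is positive. Yet for no $n$ does a feedback-free protocol commit one bit with all errors at most $1/100$.*

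The attacks behind these last two results use constant states. Both results therefore also hold if a single channel from the relevant convex hull must be chosen for the whole protocol.

### C. Properties of the Formula

Let $W=T\Lambda=W_\beta$. Given $Y=y$, the channels from $X$ to $A$ and to $E$ are
$$T_y(a|x)=\frac{T(a|x)\Lambda(y|a)}{W(y|x)},\qquad B_y(e|x)=\frac{W_s(y'|x)\beta(e,y)}{W(y|x)}.$$
Setting $\phi_y(p)=H(pT_y)-H(pB_y)$ for a law $p$ on $\mathcal X$, we have
$$G=\mathbb E\big[\phi_Y(P_{X|UY})-\phi_Y(P_{X|VUY})\big].\tag{6}$$
Next let $P(x|e)=P(x)W_s(y'|x)/(PW_s)(y')$. Let $\psi(e,y)$ be $H(V|U)$ under the law $P(x|e)\Theta(u,v|x,y)$. It does not depend on $\beta$, and
$$H(V|UEY)=\sum_{e,y}(PW_s)(y')\,\beta(e,y)\,\psi(e,y).\tag{7}$$

**Lemma III.6.** *The extrema in (4) are attained, and $|\mathcal U|,|\mathcal V|\le|\mathcal X|$ suffices there. For every $R_0<R^*$ there is one pair $(P,\Theta)$, with $P$ of full support and possibly larger finite alphabets, such that $G(P,\Theta;T,\beta)>R_0$ on all of $\mathcal I$.*

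*Proof.* Choosing $\Theta$ amounts to writing each $P_{X|y}$ as a mixture of laws $P_{X|uy}$, and each of these as a mixture of laws $P_{X|vuy}$. With the components fixed, (6) is affine in the weights of any one mixture. The weights are nonnegative and obey $|\mathcal X|$ linear equations, so some optimal choice has at most $|\mathcal X|$ nonzero entries. Applying this first to $V$ and then to $U$ gives the cardinality bounds. Continuity and compactness then give attainment.

For fixed $(P,\Theta)$, the function $G$ is convex on $\mathcal I$. Indeed, (7) is linear in $\beta$, while $H(V|UAY)$ is concave in the law (2), which is linear in $T$.

By compactness there are finitely many pairs $(P_j,\Theta_j)$ with $\max_jG(P_j,\Theta_j;\cdot)>R_0$ on $\mathcal I$. The minimax theorem gives probabilities $w_j$ with $\sum_jw_jG(P_j,\Theta_j;\cdot)>R_0$ on $\mathcal I$. This sum equals $G(P,\Theta;\cdot)$ for
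$$P=\sum_jw_jP_j,\qquad\Theta((j,u),v|x,y)=\frac{w_jP_j(x)}{P(x)}\,\Theta_j(u,v|x,y).$$
By uniform continuity, we may perturb $P$ to have full support. ∎

## IV. Protocol: Direct Part

We prove Theorem III.3(a). Fix $0<R<R_0<R^*$, put $\alpha=(R_0-R)/5$, and take $(P,\Theta)$ from Lemma III.6. For $W\in\mathcal W$, let $\eta(W)$ be $H(V|UAY)$ under (2) with $T=T_W$. By uniqueness, $W\mapsto T_W$ is affine, so $\eta$ is continuous.

Alice needs $Y$ in order to apply $\Theta$. If Bob disclosed it exactly, he would have no secret left with which to test her. He therefore discloses the output $F$ of the channel
$$N(f|y)=(1-\rho)\mathbf 1[f=y]+\rho/|\mathcal Y|$$
for a small $\rho>0$. An honest use of $W$ then has the law
$$\Gamma_W(x,u,v,y,f)=P(x)W(y|x)N(f|y)\Theta(u,v|x,f).$$

The first lemma shows that any feedback with plausible statistics leaves Bob enough uncertainty.

**Lemma IV.1.** *There is $\zeta>0$ with the following property. If $W\in\mathcal W$ and a law $\pi$ on $\mathcal E\times\mathcal Y$ satisfy*
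$$\sum_{s,y'}\big|\pi(s,y')-\pi(s)(PW_s)(y')\big|\le\zeta,\tag{8}$$
$$\sum_{x,f}\Big|\sum_e\pi(e,f)P(x|e)-P(x)W(f|x)\Big|\le\zeta,\tag{9}$$
*then $\sum_{e,f}\pi(e,f)\psi(e,f)>\eta(W)+R_0$.*

*Proof.* By compactness it suffices to prove the strict inequality when $\zeta=0$. Put $\beta(e,y)=\pi(s)\pi(y|e)$. By (8), $\pi(e,y)=(PW_s)(y')\beta(e,y)$. Then (9) says $P\times W_\beta=P\times W$. Since $P$ has full support, $W_\beta=W$, so $(T_W,\beta)\in\mathcal I$. By (7), $\sum\pi\psi-\eta(W)=G(P,\Theta;T_W,\beta)>R_0$. ∎

The second lemma limits Alice. If she sends $a$ through $\Lambda$ and sees $f$, then Bob's symbol has the law $\Lambda(y|a)N(f|y)/(\Lambda N)(f|a)$. Accordingly, for a law $\pi$ of $(X,U,V,A,F)$, define
$$\pi^\sharp(x,u,v,y,f)=\sum_a\pi(x,u,v,a,f)\,\frac{\Lambda(y|a)N(f|y)}{(\Lambda N)(f|a)}.$$

**Lemma IV.2.** *For every sufficiently small $\rho>0$ there is $\xi>0$ such that $W\in\mathcal W$ and $\|\pi^\sharp-\Gamma_W\|\le\xi$ imply $H_\pi(V|UAF)<\eta(W)+\alpha$.*

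*Proof.* Let
$$\pi_W(x,u,v,a,f)=P(x)T_W(a|x)(\Lambda N)(f|a)\Theta(u,v|x,f).$$
At $\rho=0$ this is (2). By uniform continuity, for all small $\rho$ we have $H_{\pi_W}(V|UAF)<\eta(W)+\alpha$ throughout $\mathcal W$. Fix such a $\rho>0$. By compactness it now suffices to show that $\pi^\sharp=\Gamma_W$ forces $\pi=\pi_W$.

Every entry of $N$ is positive, so we may divide that equation by $N(f|y)$:
$$\sum_a\frac{\pi(x,u,v,a,f)}{(\Lambda N)(f|a)}\,\Lambda(y|a)=P(x)\Theta(u,v|x,f)\,W(y|x)\quad\text{for all }y.$$
Fix $(x,u,v,f)$. Summing over $y$ shows that the nonnegative coefficients on the left have total $P(x)\Theta(u,v|x,f)$. If this total is zero, they all vanish. Otherwise, after normalization, they express $W(\cdot|x)$ as a mixture of the rows of $\Lambda$, so they equal $T_W(\cdot|x)$. In both cases $\pi$ agrees with $\pi_W$. ∎

Fix $\rho\le\min\{1/2,\zeta/4\}$ as in Lemma IV.2, and let $\nu=\min\{\zeta/4,\xi/6\}$. Let $\mathcal W_n$ be the set of averages $\frac1n\sum_iW_{s_i}$ with $s^n\in\mathcal S_H^n$. Its size is polynomial in $n$. Put
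$$k=\lceil nR\rceil,\qquad\ell_1(W)=\lceil n(\eta(W)+2\alpha)\rceil,\qquad\ell_2=\lceil n\alpha\rceil.$$
Malformed messages are replaced by fixed valid ones.

*Commitment phase.*

1. Alice draws $x^n$ i.i.d. from $P$ and sends it through the unfair channel. Bob receives $y^n$.
2. Bob passes each $y_i$ independently through $N$ and sends the result $f^n$.
3. Alice draws $(u_i,v_i)$ independently from $\Theta(\cdot|x_i,f_i)$. She looks for $\hat W\in\mathcal W_n$ with $\|\mathrm{tp}(x^n,f^n)-P\times\hat WN\|\le\nu$. If there is none, she aborts, and Bob accepts no opening. Otherwise she sends the first such $\hat W$, together with $u^n$.
4. Bob sends an $n$-universal $g_1$ with $\ell_1(\hat W)$ output bits. Alice returns $z_1=g_1(v^n)$.
5. Bob sends a 2-universal $g_2$ with $\ell_2$ output bits. Alice returns $z_2=g_2(v^n)$.
6. Alice sends a 2-universal $\mathsf{Ext}$ with $k$ output bits, together with $z_3=c\oplus\mathsf{Ext}(v^n)$.

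*Opening phase.* Alice sends $(c,x^n,v^n)$. Bob accepts if the equations for $z_1,z_2,z_3$ hold and
$$\|\mathrm{tp}(x^n,u^n,v^n,y^n,f^n)-\Gamma_{\hat W}\|\le5\nu.\tag{10}$$

**Theorem IV.3.** *The protocol has rate at least $R$ and exponentially small errors.*

*Proof.*

*Soundness.* Let $\bar W\in\mathcal W_n$ be the average of the channels actually used. The tuples $(X_i,U_i,V_i,Y_i,F_i)$ are independent, with average law $\Gamma_{\bar W}$. By Hoeffding's inequality, their type is within $\nu$ of $\Gamma_{\bar W}$ except with exponentially small probability. In that case $\bar W$ passes the test in Step 3, so Alice does not abort. Since $(\hat W-\bar W)N=(1-\rho)(\hat W-\bar W)$,
$$\|\Gamma_{\hat W}-\Gamma_{\bar W}\|=\|P\times\hat W-P\times\bar W\|\le\frac{2\nu}{1-\rho}\le4\nu.$$
Hence (10) holds.

*Concealment.* Fix the coins of a dishonest Bob. Let $E_i=(S_i,Y_i')$ be his $i$th state and output. Then $S_i$ is a function of $E^{i-1}$, and $F^n$ is a function of $E^n$. For each $e^n$ consistent with his strategy,
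$$\Pr[x^n,e^n]=\prod_iP(x_i)W_{s_i}(y_i'|x_i).$$
So given $E^n=e^n$, the triples $(X_i,U_i,V_i)$ are independent, with laws $P(x|e_i)\Theta(u,v|x,f_i)$.

Let $\pi=\mathrm{tp}(E^n,F^n)$. Each of the following fails with exponentially small probability.

1. Inequality (8) holds. This follows from Azuma's inequality for the martingale differences $\mathbf 1[E_i=(s,y')]-\mathbf 1[S_i=s](PW_s)(y')$.
2. The type of $(X^n,F^n)$ is within $\nu$ of the law $\sum_e\pi(e,f)P(x|e)$. This is Hoeffding's inequality given $E^n$.
3. We have $-\log P_{V^n|U^nE^n}(V^n|U^n,E^n)\ge n(\sum\pi\psi-\alpha)$. Given $E^n$, the left side is a sum of independent terms with means $\psi(e_i,f_i)$ and values in a fixed finite set, so Hoeffding's inequality applies again.

Let $\mathcal D$ be the event that all three hold and Alice does not abort. On $\mathcal D$, the left side of (9) with $W=\hat W$ is at most $2\nu+2\rho\le\zeta$. Lemma IV.1 then gives
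$$P_{V^n|U^nE^n}(V^n|U^n,E^n)\le2^{-n(\eta(\hat W)+R_0-\alpha)}.$$

Bob's view before Step 6 is determined by $Z=(E^n,U^n,\hat W,z_1,z_2)$. Whatever hash functions he chooses, the quantity $p$ of Lemma II.3 satisfies
$$p\le\sum_{e^n,u^n}\Pr[e^n,u^n]\sum_{W\in\mathcal W_n}2^{\ell_1(W)+\ell_2}\,2^{-n(\eta(W)+R_0-\alpha)}\le4|\mathcal W_n|\,2^{-n(R+\alpha)}.$$
Nothing before Step 6 depends on $c$. So aborted runs contribute nothing to the distance between the views for $c$ and $c'$. Runs in $\mathcal D$ contribute at most $\sqrt{2^kp}$, which is exponentially small. The remaining runs have exponentially small probability.

*Binding.* We may assume that a dishonest Alice sends a string $a^n$ through $\Lambda$, since she can simulate any other choice by drawing vertices at random. Fix all her coins. Then $a^n$ is fixed, and her messages and two openings are functions of $(F^n,g_1,g_2)$. Given these variables, the $Y_i$ are independent, with laws $\Lambda(y|a_i)N(f_i|y)/(\Lambda N)(f_i|a_i)$.

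For either opening $(c,x^n,v^n)$, put $\pi=\mathrm{tp}(x^n,u^n,v^n,a^n,f^n)$. The type in (10) has conditional mean $\pi^\sharp$, and is within $\nu$ of it except with exponentially small probability. Outside that exception, acceptance implies $\|\pi^\sharp-\Gamma_{\hat W}\|\le6\nu\le\xi$. By Lemma IV.2, $v^n$ then belongs to
$$\mathcal L=\{v^n:\ H_{\mathrm{tp}(u^n,v^n,a^n,f^n)}(V|UAF)<\eta(\hat W)+\alpha\}.$$
This set is determined before $g_1$ is drawn. Counting types gives $|\mathcal L|\le2^{\ell_1(\hat W)}$ for large $n$.

Two accepted openings with different values have different strings $v^n$, by the equation for $z_3$. These strings agree under both $g_1$ and $g_2$. Since $\ell_1=O(n)$, Lemma II.4 shows that $\mathcal L$ contains such a pair with exponentially small probability.

*Commitment rate.* We have $k/n\ge R$, and $R<R^*$ was arbitrary. This also proves Theorem III.3(a). ∎

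## V. Converse

This section does not assume unique decomposability, except in Proposition V.4. Fix an $(n,k)$-protocol and $(T,\beta)\in\mathcal I$, and put $W=T\Lambda$. Let $C$ be uniform, let $K_A,K_B$ be the honest coins, and let $J=(C,K_A,K_B)$. In an honest run, $X_i$ is a function of $(J,Y^{i-1})$ and $M$ is a function of $(J,Y^n)$. Define
$$\mathbb P(j,y^n,a^n,e^n)=P_J(j)\prod_{i=1}^nW(y_i|x_i)\,T_{y_i}(a_i|x_i)\,B_{y_i}(e_i|x_i).\tag{11}$$
Write $\Pi=(M,K_B,Y^n)$ for honest Bob's view. Three marginals of (11) describe permitted executions.

- $(J,Y^n)$ is an honest run with i.i.d. states whose average channel is $W$.
- $(J,Y^n,A^n)$ is a run in which Alice follows her program, except that she draws $A_i$ from $T(\cdot|X_i)$ and sends it through $\Lambda$.
- $(J,Y^n,E^n)$ is a run in which Bob uses the imitation $\beta$ and feeds $Y_i$ to his program. His view contains $(E^n,\Pi)$.

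By concealment, $C$ and $(E^n,\Pi)$ are therefore $\epsilon_c$-close to independent under $\mathbb P$.

To use binding, consider the second execution. The probability of $(c,k_A,k_B,y^n,a^n,m)$ is the product of two factors:

- $2^{-k}P_{K_A}(k_A)\prod_iT(a_i|x_i)$, times the indicator that Alice's messages in $m$ follow her program;
- $P_{K_B}(k_B)\prod_i\Lambda(y_i|a_i)$, times the corresponding indicator for Bob.

Since $x_i$ is a function of $(c,k_A,m)$, the first factor does not involve $(k_B,y^n)$. The second does not involve $(c,k_A)$. Hence
$$(C,K_A)\ \text{and}\ (K_B,Y^n)\ \text{are independent given}\ (A^n,M).\tag{12}$$

Let Alice draw a fresh pair $(C',K_A')$ from the law of $(C,K_A)$ given $(A^n,M)$, and present the honest openings for both pairs. By (12), the two pairs are i.i.d. given $\Omega=(A^n,\Pi)$. Define
$$p_c=\mathbb P[C=c\text{ and Bob accepts the honest opening}\mid\Omega].$$
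Soundness and binding give
$$\mathbb E\sum_cp_c\ge1-\epsilon_s,\qquad\mathbb E\Big[\Big(\sum_cp_c\Big)^2-\sum_cp_c^2\Big]\le\epsilon_b.\tag{13}$$

Assuming (5), fix $\tau>0$ so small that $\epsilon_c+2\tau<1$ and (5) still holds with $\epsilon_c+2\tau$ and $\epsilon_b+\tau$ in place of $\epsilon_c$ and $\epsilon_b$. Let
$$\mathcal L(\Omega)=\{c:\mathbb P(c|\Omega)\ge\tau\}.$$
This list has at most $1/\tau$ elements.

**Lemma V.1.** $\mathbb P[C\in\mathcal L(\Omega)]>\epsilon_c+2\tau$.

*Proof.* Let $r_1=\sum_{c\in\mathcal L(\Omega)}p_c$ and $r_2=\sum_{c\notin\mathcal L(\Omega)}p_c$. Then $\sum_cp_c^2\le r_1^2+\tau$, so (13) gives
$$\mathbb E[r_2(r_2+2r_1)]\le\epsilon_b+\tau.$$
Since $r_1+r_2\le1$,
$$(r_2+2r_1)(1-r_1)-r_2=r_1(2-2r_1-r_2)\ge0.$$
Thus $r_2\le\sqrt{r_2(r_2+2r_1)}\sqrt{1-r_1}$. With $z=\mathbb Er_1$, the Cauchy–Schwarz inequality yields $\mathbb Er_2\le\sqrt{(\epsilon_b+\tau)(1-z)}$. The first part of (13) now gives
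$$\sqrt{1-z}\,\big(\sqrt{1-z}-\sqrt{\epsilon_b+\tau}\big)\le\epsilon_s.$$
At $z=\epsilon_c+2\tau$ the left side exceeds $\epsilon_s$, by the choice of $\tau$. Both factors are then positive, and they grow as $z$ decreases. So $z>\epsilon_c+2\tau$. Finally, $\mathbb P[C\in\mathcal L(\Omega)]\ge z$. ∎

The next lemma gives the single-letter bound, in a form that survives a change of measure.

**Lemma V.2.** *Let $(T,\beta)$ attain the minimum in (4). Let $D(\mathbb Q\|\mathbb P)\le\lambda\le n/4$ and $d=\sqrt{\lambda/n}$. Then*
$$H_{\mathbb Q}(C|E^n\Pi)-H_{\mathbb Q}(C|A^n\Pi)\le n\big[R^*+2d\log(|\mathcal A||\mathcal E|)+4h(d)\big].$$

*Proof.* Work under $\mathbb Q$. Let $U_i=(\Pi,E^{i-1},A_{i+1}^n)$, and let $L$ be an independent uniform index. Put $U=(L,U_L)$, $V=C$ and $(X,Y,A,E)=(X_L,Y_L,A_L,E_L)$. As $Y$ is a function of $U$, Lemma II.2 shows that the left side equals
$$n\big[I_{\mathbb Q}(V;A|UY)-I_{\mathbb Q}(V;E|UY)\big].\tag{14}$$

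Take $P=\mathbb Q_X$ and $\Theta=\mathbb Q_{UV|XY}$. Expand $D(\mathbb Q\|\mathbb P)$ by the chain rule in the order $J,Y_1,\dots,Y_n,E^n,A_n,\dots,A_1$, and drop the terms for $J$ and $E^n$:
$$\lambda\ge\sum_i\mathbb E\,D\big(\mathbb Q_{Y_i|JY^{i-1}}\big\|W(\cdot|X_i)\big)+\sum_i\mathbb E\,D\big(\mathbb Q_{A_i|JY^nE^nA_{i+1}^n}\big\|T_{Y_i}(\cdot|X_i)\big).$$
In the first sum, $X_i$ is a function of the conditioning variables. In the second, so is $(X_i,Y_i,U_i,C)$. Convexity of relative entropy gives
$$\frac\lambda n\ge\mathbb E\,D\big(\mathbb Q_{Y|X}\big\|W(\cdot|X)\big)+\mathbb E\,D\big(\mathbb Q_{A|XYUV}\big\|T_Y(\cdot|X)\big).$$
The right side is the relative entropy of $\mathbb Q_{XYUVA}$ with respect to the law (2). By Pinsker's inequality, these two laws are within distance $d$.

The order $J,Y_1,\dots,Y_n,A^n,E_1,\dots,E_n$ shows in the same way that $\mathbb Q_{XYUVE}$ is within $d$ of (3).

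The bracket in (14) is
$$H(A|UY)-H(A|VUY)-H(E|UY)+H(E|VUY).$$
Applying Lemma II.1 to each term bounds it by $G(P,\Theta;T,\beta)+2d\log(|\mathcal A||\mathcal E|)+4h(d)$. Finally, $G(P,\Theta;T,\beta)\le R^*$. ∎

**Lemma V.3.** *If $k=1$ and all errors are at most $1/100$, then for every $(T,\beta)\in\mathcal I$,*
$$H(C|A^nM)=H(C|A^n\Pi)<\tfrac12<H(C|E^n\Pi)\le H(C|E^nM).$$

*Proof.* The equality follows from (12). By (13), $\mathbb E[p_0p_1]\le1/200$, so $\mathbb E\min\{p_0,p_1\}\le1/\sqrt{200}$ and $\mathbb E\max\{p_0,p_1\}>0.9$. Thus $C$ can be guessed from $\Omega$ with error below $0.1$. Fano's inequality gives $H(C|\Omega)\le h(0.1)<1/2$. Concealment and Lemma II.1 give $H(C|E^n\Pi)\ge0.99-h(0.01)>1/2$. ∎

*Proof of Theorem III.3(b).* Take a minimizing $(T,\beta)$ and put $\lambda=\log(1/\tau)$. For each value of $(E^n,\Pi)$, at most $\tau2^k$ values $c$ have $\mathbb P(c|E^n\Pi)>2^{\lambda-k}$. An independent uniform $C$ would be one of them with probability at most $\tau$. By concealment, the actual probability is at most $\epsilon_c+\tau$. Lemma V.1 then shows that the event
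$$\mathcal D=\{C\in\mathcal L(\Omega),\ \ \mathbb P(C|E^n\Pi)\le2^{\lambda-k}\}$$
has probability at least $\tau$.

Let $\mathbb Q=\mathbb P(\cdot|\mathcal D)$. Then $D(\mathbb Q\|\mathbb P)\le\lambda$, and the list size gives $H_{\mathbb Q}(C|A^n\Pi)\le\lambda$. Moreover,
$$H_{\mathbb Q}(C|E^n\Pi)=\mathbb E_{\mathbb Q}\big[-\log\mathbb P(C|E^n\Pi)\big]-\mathbb E_{\mathbb Q}D\big(\mathbb Q_{C|E^n\Pi}\big\|\mathbb P_{C|E^n\Pi}\big)\ge k-2\lambda.$$
For $n\ge4\lambda$ and $d=\sqrt{\lambda/n}$, Lemma V.2 yields
$$k\le nR^*+3\lambda+2nd\log(|\mathcal A||\mathcal E|)+4nh(d)=nR^*+O(\sqrt n\log n).$$

If $R^*=0$, Lemma V.2 with $\mathbb Q=\mathbb P$ and $\lambda=0$ gives $H(C|E^n\Pi)\le H(C|A^n\Pi)$. By Lemma V.3, no one-bit protocol has all errors at most $1/100$. ∎

Condition (5) cannot be relaxed, except possibly to equality.

**Proposition V.4.** *Let the channel be uniquely decomposable with $R^*>0$. Let $\epsilon_s,\epsilon_c,\epsilon_b\in(0,1)$ make the left side of (5) greater than 1. Then, for some fixed $n$, there are $(n,k)$-protocols with these errors for every $k$.*

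*Proof.* The hypothesis says that $1-\epsilon_s/(1-\epsilon_c)<\sqrt{\epsilon_b/(1-\epsilon_c)}$. Choose $r\in(0,1)$ strictly between these numbers. Then choose $j$ and a positive multiple $p<\epsilon_c$ of $2^{-j}$ such that
$$(1-p)(1-r)<\epsilon_s,\qquad(1-p)r^2<\epsilon_b.$$

The parties first toss a coin as in [1]. Alice commits to a uniform $j$-bit string with errors $\epsilon'$, Bob sends a uniform $j$-bit string, and Alice opens hers. The outcome is heads if the XOR lies in a fixed set of density $p$. If this subprotocol fails, Bob accepts nothing later.

A dishonest Bob obtains heads with probability at most $p+\epsilon'$. For a dishonest Alice, apply binding to her replies to each pair of Bob's strings. Except with probability $4^j\epsilon'$, all replies that he would accept have the same value. So she obtains an accepted tails with probability at most $1-p+4^j\epsilon'$.

On heads, Alice sends $c$ in the clear, and Bob later accepts only that value. On tails, she sends nothing. Bob secretly marks each value independently with probability $r$, and later accepts exactly the marked values. The errors are at most
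$$(1-p)(1-r)+\epsilon',\qquad p+\epsilon',\qquad(1-p+4^j\epsilon')r^2.$$
By Theorem III.3(a), a large enough $n$, independent of $k$, makes $\epsilon'$ as small as needed. ∎

## VI. Two Special Cases

### A. Symmetric Channels

*Proof of Corollary III.4.* Symmetric channels commute, and cascading them multiplies the numbers $1-qt/(q-1)$. It follows that $\Lambda=\mathrm{SC}_{\gamma_A}$. This matrix is invertible, so the channel is uniquely decomposable. Each $T_W$ is symmetric with error at most $\theta$, with equality for $W=\mathrm{SC}_\delta$.

Take $P$ uniform, $U$ constant and $V=X$. Then, on all of $\mathcal I$,
$$G=H(X|E)-H(X|A)\ge h_q(\gamma_B)-h_q(\theta).$$
Together with $R^*\ge0$, this gives the lower bound.

For the upper bound take $W=\mathrm{SC}_\delta$ and $T=\mathrm{SC}_\theta$. Let Bob always select $\gamma_B$ and add symmetric noise to reach $\delta$. Build one cascade of symmetric channels from $X$ to $Y$ that passes through $A$ at total error $\theta$ and through $E$ at total error $\gamma_B$, in increasing order of error. Draw $(U,V)$ from $\Theta(\cdot|X,Y)$. This joint law has marginals (2) and (3), and
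$$G\le H(V|UEY)-H(V|UAEY)=I(V;A|UEY)\le I(X;A|EY).$$
If $\gamma_B\le\theta$, the last term is zero. Otherwise it equals
$$H(X|E)-H(X|A)=h_q(\gamma_B)-h_q(\theta)+H(A)-H(E).$$
Here $H(A)\le H(E)$, because the channel from $A$ to $E$ is doubly stochastic. ∎

### B. A Channel That Needs Feedback

*Proof of Theorem III.5.* The output is binary, and $\Lambda=W_1$. Moreover,
$$W_2=T\Lambda=W_1\Delta\qquad\text{for }T=(\tfrac25,\tfrac45),\quad\Delta=(\tfrac15,\tfrac35).$$

*Impossibility without feedback.* Use this $T$ in (11), and let Bob always select state 1 and apply $\Delta$. If $\Pr[X=1]=p$, then $H(A)-H(E)$ equals
$$\phi(p)=h\big(\tfrac25(1+p)\big)-h(p/2).$$
This function is convex, since for $0<p<1$,
$$(\ln2)\,\phi''(p)=\frac1{p(2-p)}-\frac2{(1+p)(3-2p)}=\frac{3(1-p)}{p(2-p)(1+p)(3-2p)}>0.$$

In a feedback-free protocol, $(M,X^n)$ is a function of $J$, and the pairs $(A_i,E_i)$ are independent given $J$. With $U_i=(M,E^{i-1},A_{i+1}^n)$, we therefore have the Markov chain $(C,U_i)\leftrightarrow X_i\leftrightarrow(A_i,E_i)$. By Jensen's inequality,
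$$I(C;A_i|U_i)-I(C;E_i|U_i)=\mathbb E\big[\phi(\Pr[X_i=1|U_i])-\phi(\Pr[X_i=1|CU_i])\big]\le0.$$
Lemma II.2 gives $H(C|E^nM)\le H(C|A^nM)$. For a one-bit protocol with all errors at most $1/100$, this contradicts Lemma V.3.

*Positive capacity.* The minimum in (4) is attained, so it suffices to make $G$ positive for each $(T,\beta)\in\mathcal I$. Write $W=T\Lambda=(1-t)W_1+tW_2$ with $0\le t\le1$.

We may assume that Bob always selects state 1. Indeed, since $W_2=W_1\Delta$, he can generate any pair $(E,Y)$ given by $\beta$ from the output $E^*$ of $W_1$. In this coupling,
$$H(V|UEY)\ge H(V|UEE^*Y)=H(V|UE^*Y),$$
so replacing $E$ by $E^*$ cannot increase $G$.

As $W_1$ is invertible, Alice's channel and Bob's postprocessing are now determined:
$$WW_1^{-1}=\big(\tfrac{2t}5,\,1-\tfrac t5\big),\qquad W_1^{-1}W=\big(\tfrac t5,\,1-\tfrac{2t}5\big).$$
Conditioning on $Y=0$ gives $T_0=(a_0,a_1)$ and $B_0=(0,b)$, where
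$$a_0=\frac t{5-t}\le\frac14,\qquad a_1=\frac{5-t}{5+t}\ge\frac23,\qquad b=\frac{2t}{5+t}\le\frac13.$$
Put $\bar a=a_0+p(a_1-a_0)$. Then $\phi_0(p)=h(\bar a)-h(pb)$, and for $3/5<p<1$,
$$(\ln2)\,\phi_0''(p)=\frac b{p(1-pb)}-\frac{(a_1-a_0)^2}{\bar a(1-\bar a)}\le\frac1{p(3-p)}-\frac{25}{36}<0.$$

Choose $P$ with $\Pr[X=1|Y=0]=4/5$, and let $U$ be constant. When $Y=0$, let $V$ split this posterior into $3/5$ and $1$ with equal probabilities. When $Y=1$, let $V$ be constant. By (6) and strict concavity,
$$G=\Pr[Y=0]\Big(\phi_0(\tfrac45)-\tfrac12\phi_0(\tfrac35)-\tfrac12\phi_0(1)\Big)>0.$$
Thus $R^*>0$, and Theorem III.3(a) applies. ∎

## VII. Final Remarks

Formula (4) is the commitment capacity of every uniquely decomposable finite unfair channel under unrestricted interaction. Feedback does not increase the capacity of the binary symmetric UNC, which answers the question of [12]. For other binary unfair channels, it can decide whether commitment is possible at all.

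Two cases remain open. Without unique decomposability we have proved only the upper bound. The proof of Lemma IV.2 then fails, because Alice may use a different decomposition of $W(\cdot|x)$ for each $(u,v,f)$. Also, our general converse lets the state change between uses. When it must stay fixed, the direct part still applies, but we have a matching converse only if some minimizing pair in (4) can be realized with constant states, as in Corollary III.4.
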